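# Riemannian Bandit Convex Optimization Without Knowing the Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarial bandits whose losses are geodesically convex for a Riemannian metric that is hidden from the learner. The learner has no exponential map, logarithm or barrier. It has only a reference distance that is correct up to a constant factor. We give an explicit algorithm with one-point regret $\sqrt T(\log T)^{c_d}$ in every fixed dimension $d$. The bound holds with high probability against nonanticipating adversaries, for nonsmooth Lipschitz losses. It covers all convex bodies in Hadamard manifolds and small convex bodies in arbitrary manifolds. Earlier rates, obtained with the metric known, are $T^{3/4}$ for Lipschitz losses and a conditional $T^{2/3}$ for smooth ones. We also show that hiding the metric forces exponential dependence on $d$.

## 1 Introduction

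Euclidean bandit convex optimization has regret $\widetilde O(\sqrt T)$ (Hazan & Li, 2016; Lattimore, 2020; Bubeck et al., 2021). The known rates on manifolds are slower. One-point gradient descent gives $O(T^{3/4})$ (Wang et al., 2023). Our starting point is the barrier-proximal method of Anonymous (2027), which gives $\widetilde O(T^{2/3})$ for smooth losses provided its iterates stay in a fixed compact subset of the interior.

That paper argues that the learner should work intrinsically, because geodesically convex losses need not be convex in ambient coordinates. Its experiments compare an intrinsic method with a projected Euclidean one, and the winner depends on the configuration. This raises a basic question: how much regret does a learner pay for not knowing the geometry? We show that in fixed dimension the price is at most polylogarithmic in $T$. For example, a learner on positive definite matrices that measures only Frobenius distances can attain $\widetilde O(\sqrt T)$ regret against losses that are convex for the affine-invariant metric.

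The first difficulty is that the good actions may form a very thin, curved set whose shape the learner cannot extrapolate. A grid fine enough to meet this set has polynomially many points in $T$. We use nested local grids instead. Along a direction in which a convex set is long, nearby cross-sections look alike, so it is enough to refine one of them. Each level of nesting supplies a new long direction, and $d$ levels therefore suffice.

The second difficulty is that past losses cannot be evaluated at newly placed grid points. We therefore compare the learner with slowly moving paths. The cost of a path is convex in the hidden geometry, and we prove that the nested grids contain an approximation to every cheap path.

**Contributions.**

1. **The optimal exponent without the metric.** Theorem 1 gives $\widetilde O(\sqrt T)$ regret with no smoothness of the losses and no condition on the iterates. To our knowledge, this rate is new on general Hadamard manifolds even when the metric is known.
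2. **One policy for all geometries.** Corollary 1 removes the need to know any geometric constant. It includes losses that become convex under an unknown bi-Lipschitz change of variables.
3. **What the metric is needed for.** Proposition 3 shows that, without it, regret can remain linear for exponentially many rounds in $d$.

Appendix B discusses earlier work and identifies the ideas we borrow.

## 2 Problem Setup

Let $\mathcal M$ be a complete smooth Riemannian manifold of dimension $d$, with distance $\operatorname{dist}$. Write $\gamma_{x,y}:[0,1]\to\mathcal M$ for the minimizing geodesic from $x$ to $y$. Convexity always refers to these geodesics. On a product of copies of $\mathcal M$, geodesics are taken coordinatewise.

In round $t$ the adversary chooses $f_t:\mathcal K\to[0,1]$ as a function of the past. The learner then draws $y_t\in\mathcal K$ with fresh randomness and observes only $f_t(y_t)$. We bound the random variable

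$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(y_t)-\min_{z\in\mathcal K}\sum_{t=1}^T f_t(z).$$

**Assumption 1 (Geometric regularity).** The set $\mathcal K$ is compact and convex, with nonempty interior. None of its points lies in the cut locus of another. For some $p\ge1$ and $\Lambda\ge2$, there is a continuous convex function $\Psi$ on $\mathcal K\times\mathcal K$ with

$$\operatorname{dist}^p\le\Psi\le\Lambda\operatorname{dist}^p .$$

**Assumption 2 (Reference distance).** The learner knows $d$, $T$, the set $\mathcal K$, and a metric $\operatorname{ref}$ on $\mathcal K$ with $\Lambda^{-1}\operatorname{dist}\le\operatorname{ref}\le\Lambda\operatorname{dist}$.

**Assumption 3 (Loss regularity).** Every $f_t$ is convex and $T$-Lipschitz for $\operatorname{dist}$.

Every convex body in a Hadamard manifold satisfies Assumption 1 with $\Psi=\operatorname{dist}$. Appendix A.1 treats positive curvature. The function $\Psi$ is used only in the analysis. Assumption 3 allows any fixed Lipschitz constant once $T$ is large.

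## 3 Coarse Geometry

We call $x\mapsto\gamma_{y,x}(t)$ the *contraction toward $y$ with ratio $t$*.

**Lemma 1 (Uniform estimates).** After increasing $\Lambda$, the following hold.

(a) $\mathcal K$ has diameter at most $\Lambda$ and is covered by $\Lambda$ unit balls centered in $\mathcal K$. For $x\in\mathcal K$ and $0<r\le R\le1$, the largest $r$-separated subset of $\mathcal K\cap \operatorname{Ball}(x,R)$ has between $\Lambda^{-1}(R/r)^d$ and $\Lambda(R/r)^d$ points.

(b) A contraction with ratio $t\in(0,1]$ toward a point of $\mathcal K$ multiplies distances in $\mathcal K$ by factors in $[t/\Lambda,\,t\Lambda]$.

(c) Let $o\in\mathcal K$ and $R\le1/\Lambda$, and use normal coordinates at $o$. On $\mathcal K\cap \operatorname{Ball}(o,R)$, the coordinate distance $|x-x'|$ is within a factor $\Lambda$ of both $\operatorname{dist}$ and $\operatorname{ref}$. For $x,x',q$ in this set and $\tau\in[0,1]$,

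$$|\gamma_{x,q}(\tau)-\gamma_{x',q}(\tau)-(1-\tau)(x-x')|\le\Lambda R\,\tau\,|x-x'| .$$

*Proof.* The map $(y,x)\mapsto\operatorname{Log}_yx$ is smooth near $\mathcal K\times\mathcal K$, and $\operatorname{Exp}_y$ is uniformly Lipschitz on bounded balls. So $\operatorname{Log}_y$ is bi-Lipschitz on $\mathcal K$, uniformly in $y$. It conjugates the contraction to multiplication by $t$, which gives (b).

The upper bounds in (a) follow from compactness. For the lower bound, contract a fixed interior ball toward $x$ and use (b).

For (c), the matrix $\partial_x\gamma_{x,q}(\tau)-(1-\tau)I$ is smooth and vanishes both at $\tau=0$ and at $x=q$. Its norm is therefore $O(\tau|x-q|)$, uniformly in $o$. Integrate along the coordinate segment from $x$ to $x'$. ∎

From now on $\Lambda$ is large enough for Lemma 1. A *constant* depends only on $(d,\Lambda,p)$, and $C$ denotes a constant that may change from line to line. We take $T$ larger than a suitable constant.

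## 4 Algorithm and One-Point Regret

Put $A=8\Lambda^2$, $B=\Lambda^{p+1}$ and $c=1/(40\Lambda B)$. Appendix A.2 fixes a small constant $\rho_*$ and a large constant $M$. The parameters that depend on the horizon are

$$n=\lceil2\log_2T+2\rceil^d,\qquad a=n^{-4},\qquad \delta_k=a^{5\cdot2^k-1},$$

$$Q=a^{-5d2^d},\qquad G=Q/a,\qquad W=(G/a)\sqrt{8T\log(2QT)} .$$

**The forest.** The learner keeps a forest with depths $0,\dots,d$. Every node has a center in $\mathcal K$, and its first center is called its *birth center*. All nodes of depth $k$ share a radius $R_k$. Nodes of depth $d$ are *leaves* and are identified with their centers. Distances in the algorithm are measured by $\operatorname{ref}$.

To *build* below a node of depth $k<d$ with center $x$, choose a maximal $(\delta_kR_k/\Lambda)$-separated subset of the ball of radius $2A\Lambda R_k$ about $x$. Its points become the centers of the children. Set $R_{k+1}=\delta_kR_k$ and continue recursively.

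Each leaf is live or dead. Any other node is live if some leaf below it is live.

**Definition 1 (Thick node).** A node of depth $k<d$ is *thick* if the birth centers of its live children include at least $M^{k+1/2}$ points that are $(R_k/M)$-separated.

A *zoom at depth $k$* has four steps.

1. Set $r=cR_k$ and delete the depth-$k$ nodes that are not live.
2. Move the center of each remaining depth-$k$ node to the nearest live leaf below that node.
3. Halve $R_k$, discard all deeper nodes, and build again below depth $k$.
4. Declare a new leaf live exactly when it is within $r$ of a leaf that was live just before the zoom.

Restarts divide time into *runs*, and zooms divide each run into *epochs*. Let $r_e$ be the value of $r$ in the zoom that ends epoch $e$.

A *path* $(x_e)$ has one point of $\mathcal K$ for each epoch of the run so far. It is a *chain* if each $x_e$ is a leaf of epoch $e$. A leaf *survives* if it is live at the end of its epoch, where the current epoch is cut off at the present round. A chain survives if all its leaves do.

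Leaves also have scores, defined below. A surviving chain $(w_e)$ is *calm* if none of its scores has ever exceeded $1/(10n)$ and $\operatorname{ref}(w_e,w_{e+1})^p\le n^{-3}r_e^p$ for all $e$.

**Algorithm 1 (Synchronized nested grids).**

*To start a run:* take a maximal $(\rho_*/\Lambda)$-separated subset of $\mathcal K$ as roots. Set $R_0=\rho_*$, build, make all leaves live, and start an epoch.

*To start an epoch:* set all scores to zero and let $\xi$ be uniform on the live leaves.

*In round $t$,* with live leaves $L_t$:

1. Draw $y_t$ from $\pi_t(w)=(1-a|L_t|/Q)\,\xi(w)+a/Q$ on $L_t$. Set
$$\hat f_t(w)=\frac{f_t(y_t)\mathbf 1\{y_t=w\}}{\pi_t(w)},\qquad b_t=\langle\xi,\hat f_t\rangle .$$
2. Add $(\hat f_t(w)-b_t)/W$ to the score of each $w\in L_t$. Kill the leaves whose score exceeds $1$.
3. If there is no calm chain, start a new run.
4. Otherwise, if some depth $k<d$ has $R_k>T^{-2}$ and no thick node, zoom at the least such $k$ and start a new epoch.
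5. Otherwise, replace $\xi$ by the Euclidean projection of $\xi-\hat f_t/(G\sqrt T)$ onto the distributions supported on the live leaves.

There are never more than $Q$ leaves (Lemma 2), and calm chains can be tracked with one bit per leaf. Apart from listing separated sets, a round uses $\operatorname{polylog}T$ arithmetic operations and evaluations of $\operatorname{ref}$.

For an interval $I$ of rounds inside one epoch, define

$$\ell_I(x)=\frac1W\sum_{t\in I}(f_t(x)-b_t),\qquad \hat\ell_I(w)=\frac1W\sum_{t\in I}(\hat f_t(w)-b_t).$$

**Proposition 1 (Estimation and exploration).** With probability at least $1-1/T$, every such $I$ and every leaf $w$ that is live at the start of the last round of $I$ satisfy

$$|\hat\ell_I(w)-\ell_I(w)|\le a,\qquad \hat\ell_I(w)\ge-a .$$

A single round contributes at most $a$ in absolute value to $\ell_I(x)$ or $\hat\ell_I(w)$. Over any initial part of an epoch, $\sum_t(f_t(y_t)-b_t)\le2aW$.

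The geometric part of the analysis is deterministic. Stop a run after step 2 of any round. Call convex, $T^2$-Lipschitz functions $\varphi_e:\mathcal K\to[0,\infty)$ *compatible* with the run if:

- every leaf that is live at the start of the last round of epoch $e$ has $\varphi_e\le2$;
- every leaf that is live at the start of epoch $e$ and has $\varphi_e\le1/4$ survives.

**Definition 2 (Path cost).** The *cost* of a path is the maximum of all the numbers $\varphi_e(x_e)$ and $\Psi(x_e,x_{e+1})/r_e^p$.

**Proposition 2 (Tracking).** There are constants $H,\lambda_*>0$ with the following property. If the $\varphi_e$ are compatible and some path has cost at most $\lambda\le\lambda_*$, then some surviving chain has cost at most $H(\lambda+da)$.

**Theorem 1 (One-point regret).** Under Assumptions 1–3 there is $T_0(d,\Lambda,p)$ such that, for $T\ge T_0$, Algorithm 1 satisfies

$$\mathrm{Reg}_T\le W\le\sqrt T\,(\log T)^{c_d},\qquad c_d=25d^22^d,$$

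with probability at least $1-1/T$. In particular $\mathbb E\,\mathrm{Reg}_T\le\sqrt T(\log T)^{c_d}+1$.

The exponent $1/2$ cannot be improved, even for linear losses on a known interval.

**Corollary 1 (A universal policy).** There is one policy, depending only on $(\mathcal K,\operatorname{ref},d,T)$, that attains the bound of Theorem 1 for every geometry satisfying Assumptions 1 and 2, once $T$ exceeds a threshold depending on that geometry.

*Proof.* Run Algorithm 1 with $(\Lambda,p)=(i^i,i)$, where $i\in[2,T]$ is the largest integer with $T_0(d,i^i,i)\le T$. Play arbitrarily if there is none. Then $i\to\infty$ with $T$. A geometry with parameters $(\Lambda,p)$ also has parameters $(i^i,i)$ when $i\ge\max(\Lambda,p)$, as one sees by replacing $\Psi$ with $\Psi^{i/p}$. ∎

Taking $\mathcal M=\mathbb R^d$ covers losses $h_t\circ q$, where the $h_t$ are convex and $q$ is an unknown bi-Lipschitz map onto a convex body.

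*Proof sketch of Theorem 1.* If the losses of a comparator stay moderate during a run, Proposition 2 finds a surviving chain that does almost as well. The learner competes with that chain. Any other comparator is much worse than the learner, by convexity along the geodesics joining it to a calm chain. When the last calm chain disappears, every comparator is worse than the learner. Thus completed runs have nonpositive regret, and only the final run contributes. Appendix A gives the full proof.

## 5 Dependence on the Dimension

**Proposition 3 (Exponential lower bound).** Let the learner's domain be the Euclidean unit ball of $\mathbb R^d$, and let $T\le e^{d/32}/2$. For every policy, there are a flat geometry whose distance is within a factor $10$ of the Euclidean one and a fixed convex $1$-Lipschitz loss with $\mathbb E\,\mathrm{Reg}_T\ge T/3$.

*Proof.* For a unit vector $\omega$, put $g(y)=|y|-2\langle\omega,y\rangle$ and $h(y)=\max\{g(y),|y|/2\}$. Both functions are convex. The radial map $q(x)=x|x|/h(x)$, with $q(0)=0$, takes the unit ball onto the convex body $\{h\le1\}$. The ratio $h(x)/|x|$ lies in $[1/2,3]$ and has gradient at most $2/|x|$ almost everywhere. Hence $q$ and $q^{-1}$ are $10$-Lipschitz.

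Use the loss $(2+g(q(x)))/3\in[0,1]$. It vanishes at $\omega$, and it equals $(2+|x|)/3$ whenever $\langle\omega,x\rangle\le|x|/4$. Draw $\omega$ uniformly and simulate the policy on the loss $(2+|x|)/3$. The simulated queries are independent of $\omega$, so each violates this inequality with probability at most $e^{-d/32}$. With probability at least $1/2$ none does. In that case the real interaction equals the simulation, and the regret is at least $2T/3$. The regret is always nonnegative, so averaging over $\omega$ proves the claim. ∎

A learner who knows $q$ faces a Euclidean problem and can attain $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026).

## 6 Limitations and Conclusion

In fixed dimension, a rough notion of distance is enough to attain the optimal regret exponent for geodesically convex bandits. Knowledge of the metric matters for the dependence on dimension.

The exponent $c_d$ and the threshold $T_0$ are very large, and we make no claim of practicality. Proposition 3 shows that some exponential dependence on $d$ is necessary, but it is far from matching our upper bound. In positive curvature, Assumption 1 restricts the size of the domain.

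## References

Anonymous. Riemannian bandit convex optimization with self-concordant geometry. ICLR submission, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 39(4), 1992.

M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

S. Bubeck, R. Eldan, and Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 68(4), 2021.

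Yu. Burago, M. Gromov, and G. Perelman. A. D. Alexandrov spaces with curvature bounded below. *Russian Math. Surveys*, 47(2), 1992.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

U. Ghai, Z. Lu, and E. Hazan. Non-convex online learning via algorithmic equivalence. *NeurIPS*, 2022.

E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

Z. Hu, G. Wang, and J. Abernethy. Riemannian projection-free online learning. *NeurIPS*, 2023.

W. S. Kendall. Convexity and the hemisphere. *J. London Math. Soc.*, 43(3), 1991.

T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. arXiv:2006.00475, 2020.

X. Wang and G. Shi. Riemannian online learning. arXiv:2612.14508, 2026.

X. Wang, Z. Tu, Y. Hong, Y. Wu, and G. Shi. Online optimization over Riemannian manifolds. *JMLR*, 24(84), 2023.

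T. Yokota. Convex functions and barycenter on CAT(1)-spaces of small radii. *J. Math. Soc. Japan*, 68(3), 2016.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proofs

### A.1 Verifying Assumptions

A Hadamard manifold has no cut points, and its distance is jointly convex (Bridson & Haefliger, 1999, Proposition II.2.2). This verifies Assumption 1 for all convex bodies in hyperbolic spaces and in the positive definite cone with the affine-invariant metric.

For positive curvature we use a result of Kendall (1991), in the form given by Yokota (2016). On a CAT(1) ball with center $o$ and radius $R<\pi/2$, the function

$$\left(\frac{1-\cos\operatorname{dist}(x,y)}{\cos\operatorname{dist}(x,o)\cos\operatorname{dist}(y,o)-h^2}\right)^m$$

is jointly convex for $0<h<\cos R$ and all sufficiently large $m$. A multiple of it serves as $\Psi$, with $p=2m$. After rescaling, this applies to every sufficiently small convex body in any manifold, including Stiefel and Grassmann manifolds.

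### A.2 Constants and Basic Lemmas

Set

$$H=2^p\Lambda,\qquad \mu_*=\frac1{4\Lambda^p},\qquad \lambda_*=\frac{\mu_*}{4dH},\qquad \theta_k=4^k\theta_0 .$$

Choose constants $\theta_0,\eta>0$ such that $10\eta B\le\lambda_*$ and $C_d(\theta_d+\eta)\le1/(80A)$. Here $C_d\ge d$ is the number in (7) below, which depends only on $d$. Put $N=8A/\theta_0$. Choose $\rho_*$ so that $\bar R=10A^2N\rho_*$ satisfies $\Lambda\bar R\le\theta_0/9$.

The constant $M$ is chosen next. It must satisfy finitely many inequalities of the form $M^{1/2}>C$, with $C$ independent of $M$. Finally $T$ is taken large, so that $a$ is smaller than any required constant.

We also put $\kappa_k=a^{5\cdot2^k-4}$, so that

$$\kappa_0=a,\qquad \delta_k=a^3\kappa_k,\qquad \kappa_{k+1}=a\delta_k\kappa_k .$$

The nodes of depth $k$ are created together. Their *generation* lasts until the next zoom of smaller depth or the end of the run.

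**Lemma 2 (The forest).**

(a) A run has at most $n$ epochs, and an epoch has at most $Q$ leaves.

(b) Suppose a node currently has center $x$ and radius $\rho$. Its later centers, and the centers of its present and later descendants, are within reference distance $8A\Lambda\rho$ of $x$. The remaining zooms inside its generation have $\sum r_e\le4c\rho$.

(c) At the start of every round, each depth $k<d$ with $R_k>T^{-2}$ has a thick node.

*Proof.* (a) A generation of depth $k$ contains at most $2\log_2T+1$ zooms of depth $k$. Multiplying over the depths bounds the number of epochs. By Lemma 1(a), there are at most $C\prod_{k<d}\delta_k^{-d}\le Q$ leaves.

(b) Use downward induction on the depth $k$. Until the next zoom of depth $k$, all descendants stay within $2A\Lambda\rho+8A\Lambda\delta_k\rho\le4A\Lambda\rho$ of $x$. The next center is one of them. That zoom and the deeper zooms before it contribute at most $c\rho+4c\delta_k\rho\le2c\rho$ to the sum. The radius then halves, so the totals are at most twice these amounts.

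(c) By Lemma 1(a), a ball whose radius is a fixed multiple of $R_k$ contains $M^d/C$ points that are $(2R_k/M)$-separated. Hence a depth-$k$ node is thick if all its children born in such a ball about its center are live. This proves the claim at the start of a run.

Now consider a zoom at depth $k$. Some depth-$k$ node is live, because a calm chain exists. Each such node moves to a surviving leaf. By (b), its new children within $r/2$ of that leaf have only live leaves below them. So the node is thick, and there are thick nodes at all greater depths below $d$. Live nodes of depth at most $k$ stay live, so thick nodes of smaller depth stay thick. Since $k$ was the least depth at which (c) failed, the claim is restored. ∎

*Proof of Proposition 1.* The values $\hat f_t(w)$ and $b_t$ lie in $[0,G]$, and $G/W\le a$. This gives the one-round bound.

In each epoch, place the leaves in slots $1,\dots,Q$. Give a slot the increment $\hat f_t(w)-f_t(w)$ when it holds a live leaf $w$, and zero otherwise. These are martingale differences bounded by $G$. By Azuma's inequality, their sum over a fixed interval exceeds $aW$ in absolute value with probability at most $2(2QT)^{-4}$. A union bound over slots and intervals gives the estimation claim.

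As long as $w$ is live, the projection in step 5 does not increase the distance to the point mass at $w$. Also $\|\hat f_t\|_2\le G$. Telescoping the squared distance over $I$, with the unprojected point at the last step, gives

$$\sum_{t\in I}(b_t-\hat f_t(w))\le\tfrac32G\sqrt T\le aW .$$

Finally, $f_t(y_t)=\langle\pi_t,\hat f_t\rangle$, so

$$f_t(y_t)-b_t=\frac aQ\sum_{w\in L_t}(\hat f_t(w)-b_t).$$

No score ever exceeds $1+a$. Summing over an initial part of an epoch gives the last claim. ∎

### A.3 Proof of the Tracking Proposition

Fix compatible functions $\varphi_e$. Let $u_e(x)$ be the least cost of a path through epochs $1,\dots,e$ that ends at $x$. The cost is continuous and jointly convex, so $u_e$ is continuous and convex. Write

$$S_e(\lambda)=\{x:u_e(x)\le\lambda\}.$$

The *chain cost* of a leaf $w$ of epoch $e$ is the least cost of a chain ending at $w$. Its *entry cost* is defined in the same way with the term $\varphi_e(w)$ omitted, and is zero in epoch 1. Compatibility and step 4 of the zoom give two facts, by induction on $e$:

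$$\text{a leaf live at the start of the last round of epoch } e\text{ lies in }S_e(B);\tag{1}$$

$$\text{every chain of cost at most }\mu_*\text{ survives.}\tag{2}$$

Choose a root whose birth center $o$ is within reference distance $\rho_*/\Lambda$ of the endpoint of the given path. Use normal coordinates at $o$. Every point to which we apply $|\cdot|$ lies in $\operatorname{Ball}(o,\bar R)$. With $\varepsilon=\theta_0/9$, Lemma 1(c) gives

$$|\gamma_{x,q}(\tau)-x-\tau(q-x)|\le\varepsilon\tau|q-x|,\tag{3}$$

$$|\gamma_{x,q}(\tau)-\gamma_{x',q}(\tau)-(x-x')|\le2\tau|x-x'| .\tag{4}$$

Suppose $x\in S_{e'}(\lambda)$, where $\lambda\le B$, and let $e\le e'$. The epoch-$e$ point of an optimal path to $x$ belongs to $S_e(\lambda)$. We call it the *pullback* of $x$ to epoch $e$. If both epochs lie in one generation, whose radius in epoch $e$ is $\rho$, then Lemma 2(b) shows that

$$\text{the pullback is within coordinate distance }4c\Lambda B\rho=\rho/10\text{ of }x.\tag{5}$$

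A *$(\kappa,\Delta)$-copy* of a set is its image under a map that multiplies $\operatorname{dist}$ by factors in $[\kappa/\Delta,\kappa\Delta]$.

The next lemma is the core of the proof. Hypothesis (b) supplies $k$ long directions. Hypothesis (c) lets us use the thickness of a distant node at the node under study.

**Lemma 3 (Tracking below one node).** Let $\nu$ be a node of depth $k$ in the tree of the chosen root, created in epoch $e_0$ with center $x_0$ and radius $\rho$. Let $e_1\ge e_0$ lie in its generation. Suppose

$$0\le\lambda\le(2k+1)\lambda_*,\qquad H(\lambda+(d-k)a)\le\mu\le\mu_*,$$

and assume the following.

(a) $S_{e_1}(\lambda)$ has a point within $\rho$ of $x_0$.

(b) There is a $k$-dimensional subspace $E$ such that, for every $v\in E$ with $|v|=N\rho$, the set $S_{e_1}(\lambda)$ has a point within $\theta_kN\rho$ of $x_0+v$.

(c) For $e_0\le e\le e_1$, every subset of $S_e(B)$ of $\operatorname{dist}$-diameter at most $2A^2\rho$ has a $(\kappa_k,\Lambda^{4k+1})$-copy in $S_e(B)$ lying within $2\rho$ of $x_0$.

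(d) Every leaf below $\nu$ in epoch $e_0$ has entry cost at most $\mu$.

Then some leaf below $\nu$ in epoch $e_1$ has chain cost at most $\mu$. Here a leaf counts as lying below itself.

*Proof.* We first describe how to move along $E$. Fix $e\in[e_0,e_1]$ and $v\in E$ with $0<|v|\le A\rho$. Apply (b) to $N\rho\,v/|v|$, and pull the resulting point back to $q\in S_e(\lambda)$. The *slide by $v$* is the map

$$x\mapsto\gamma_{x,q}(\tau),\qquad \tau=|v|/(N\rho).$$

The slide by $0$ is the identity. By convexity, a slide maps $S_e(\lambda')$ into itself for every $\lambda'\ge\lambda$. If $|y-x_0|\le3A\rho$, then (5) and the choice of $N$ put $q-y$ within $\frac32\theta_kN\rho$ of $N\rho\,v/|v|$. Hence (3) gives

$$|\gamma_{y,q}(\tau)-y-v|\le2\theta_k|v| .\tag{6}$$

We now use downward induction on $k$.

If $k=d$, then $e_0=e_1$, the node is the leaf $x_0$, and $E=\mathbb R^d$. Start from the point in (a), and repeatedly slide the current point $y$ by $x_0-y$. By (6), these points converge to $x_0$. Thus $x_0\in S_{e_1}(\lambda)$, and so $\varphi_{e_1}(x_0)\le\lambda\le\mu$. Hypothesis (d) completes this case.

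Let $k<d$. The zooms of depth $k$ split $[e_0,e_1]$ into *stages* $j=0,\dots,J$. In stage $j$, the node has center $x_j$ and radius $\rho_j=2^{-j}\rho$. Let $e(j)$ be the last epoch of this stage. We prove two claims together by induction on $j$.

**Claim I$_j$.** Let $\lambda'\in[\lambda,\lambda+\lambda_*]$, and let $y\in S_{e(j)}(\lambda')$ satisfy $|y-x_j|\le A\rho_j$. Then some leaf below $\nu$ in epoch $e(j)$ is within $a^{3/2}\rho_j$ of $y$ and has chain cost at most

$$\mu'=\max\{\mu,\;H(\lambda'+(d-k)a)\}.$$

Since $\mu'\le\mu_*$, this leaf survives.

**Claim II$_j$** (for $j<J$)**.** The zoom that ends stage $j$ keeps $\nu$, and $|x_{j+1}-x_j|\le2\Lambda^2\rho_j$. Moreover, let $e\in[e(j),e_1]$ and $y\in S_e(B)$ with $|y-x_j|\le2\rho_j$. Then a slide in epoch $e$, by a vector of length at most $A\rho_j$, takes $y$ to within $\rho_{j+1}$ of $x_{j+1}$.

Assume both claims for all earlier stages. In particular $|x_j-x_0|\le A\rho/2$.

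*Step 1: moving points and sets to $x_j$.* Apply Claims II$_0,\dots,$II$_{j-1}$ to the point in (a). This gives

$$s_j\in S_{e_1}(\lambda),\qquad |s_j-x_j|\le\rho_j .$$

Next let $e$ be an epoch of stage $j$, and let $Y\subset S_e(B)$ have $\operatorname{dist}$-diameter at most $2A^2\rho_j$. Take the copy provided by (c) and mark one of its points. Apply to the whole copy the slides that carry the marked point to within $\rho_j$ of $x_j$.

The parameters $\tau$ of these slides sum to at most $2A/N$. By (4), together they change coordinate distances by at most a factor $2$. The final diameter is at most $C\kappa_k\rho_j\le\rho_j$. Therefore

$$Y\text{ has a }(\kappa_k,\,2\Lambda^{4k+3})\text{-copy in }S_e(B)\text{ within }2\rho_j\text{ of }x_j.\tag{$*$}$$

*Step 2: entry costs.* Fix $y$ as in Claim I$_j$. Let $w$ be a leaf below $\nu$ in the first epoch of stage $j$, with $|w-y|\le a^{3/2}\rho_j$. We show that its entry cost is at most $\mu'$. For $j=0$ this is (d).

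For $j\ge1$, take an optimal path to $y$. Let $y^-$ and $y^+$ be its points just before and just after the zoom that ends stage $j-1$. That zoom has $r=c\rho_{j-1}$, so $\operatorname{dist}(y^-,y^+)\le(\lambda')^{1/p}r$. By (5) at depth $k+1$, we have $|y^+-y|\le\delta_k\rho_j/10$. By (5) at depth $k$,

$$|y^--x_{j-1}|\le\rho_{j-1}/10+A\rho_j+2\Lambda^2\rho_{j-1}\le A\rho_{j-1}.$$

Claim I$_{j-1}$ gives a leaf $w^-$ within $a^{3/2}\rho_{j-1}$ of $y^-$, with chain cost at most $\mu'$. Then $\operatorname{dist}(w^-,w)\le((\lambda')^{1/p}+a)r$, and hence

$$\Psi(w^-,w)/r^p\le H(\lambda'+a)\le\mu' .$$

This bounds the entry cost. The same $\lambda'$ is used in both stages, so errors do not accumulate with $j$.

*Step 3: a new long direction, and Claim I$_j$.* Write $e=e(j)$. Suppose first that $\rho_j\le T^{-2}$. Then the stage has only one epoch. By construction and Lemma 2(b), some leaf below $\nu$ is within $C\delta_k\rho_j$ of $y$. The Lipschitz bound gives $\varphi_e\le\lambda'+a$ at this leaf, and Step 2 proves the claim.

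Otherwise, Lemma 2(c) provides a thick node of depth $k$ at the start of the last round of epoch $e$. It has the same radius $\rho_j$ as $\nu$. Choose a live leaf below each of its separated children. By (1) and Lemma 2(b), these leaves form a set $Y\subset S_e(B)$ with at least $M^{k+1/2}$ points. This set is $(\rho_j/2M)$-separated in $\operatorname{ref}$ and has $\operatorname{dist}$-diameter at most $2A^2\rho_j$.

Apply $(*)$ to $Y$, and contract the copy toward $y$ with ratio $a^2$. Since $a^2B\le a$, we obtain a set

$$Y'\subset S_e(\lambda'+a)$$

within $Ca^2\rho_j$ of $y$. Put $\sigma=a^2\kappa_k\rho_j$. The pairwise distances in $Y'$ lie between $\sigma/(CM)$ and $C\sigma$, with $C$ independent of $M$.

Some two points $q_+,q_-\in Y'$ have a difference that makes an angle of at least $\pi/4$ with $E$. Otherwise, orthogonal projection onto $E$ would preserve their separation up to a factor $\sqrt2$, giving $|Y'|\le(CM)^k<M^{k+1/2}$. Let $v_0$ be the unit vector along $q_+-q_-$, and let $m$ be the geodesic midpoint of the two points.

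Since $|m-x_j|\le2A\rho_j$, some child $\nu'$ of $\nu$ in stage $j$ has birth center $x'$ within $\rho'=\delta_k\rho_j=a\sigma$ of $m$. We apply the lemma to $\nu'$ over stage $j$, with parameters $\lambda'+a$ and $\mu'$. The numerical conditions hold, and we check the four hypotheses.

(a) The point $m$ lies in $S_e(\lambda'+a)$.

(b) Take $E'=E+\mathbb Rv_0$. A vector of length $N\rho'$ in $E'$ has the form $v+tv_0$, with $v\in E$ and $|v|,|t|\le\sqrt2N\rho'$. These lengths are much smaller than $|q_+-q_-|$. By (3), the geodesic from $m$ to $q_+$ or to $q_-$ contains a point within $3\varepsilon|t|$ of $m+tv_0$. Slide this point by $v$. The result lies in $S_e(\lambda'+a)$, and by (6) its distance from $x'+v+tv_0$ is at most

$$\rho'+\sqrt2\,(3\varepsilon+2\theta_k)N\rho'\le\theta_{k+1}N\rho' .$$

(c) In any epoch of stage $j$, first apply $(*)$. Then contract with ratio $a\delta_k$ toward the pullback of $m$ to that epoch. The result is a $(\kappa_{k+1},\Lambda^{4k+5})$-copy. By (5), it lies within $\rho'+\rho'/10+Ca\rho'\le2\rho'$ of $x'$.

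(d) By Lemma 2(b), all leaves below $\nu'$ are within $Ca^2\rho_j\le a^{3/2}\rho_j$ of $y$. So Step 2 applies.

The induction on depth now gives a leaf below $\nu'$ with chain cost at most $\mu'$. This proves Claim I$_j$.

*Step 4: a zoom certifies thinness.* Let $j<J$ and $e=e(j)$. Let $s\in S_e(\lambda)$ be the pullback of $s_j$, so that $|s-x_j|\le1.1\rho_j$. We claim that

$$\text{every }y\in S_e(B)\text{ with }|y-x_j|\le A\rho_j\text{ is within }\rho_j/10\text{ of }s+E.\tag{$**$}$$

Suppose some $y$ is not. Put $v_0=(y-s)/|y-s|$, and let $v_1,\dots,v_k$ be an orthonormal basis of $E$. The distance from $v_0$ to $E$ is at least $1/(20A)$. Therefore $|\sum_it_iv_i|\ge|t|/(40A)$ for all $t\in\mathbb R^{k+1}$.

For $t\in[0,\eta\rho_j]^{k+1}$, define $X(t)$ as follows. Start at $\gamma_{s,y}(t_0/|y-s|)$ and slide successively by $t_1v_1,\dots,t_kv_k$, using one fixed point $q$ for each direction. Each geodesic parameter is at most $10\eta$. Thus $X(t)\in S_e(\lambda+\lambda_*)$ and $|X(t)-x_j|\le A\rho_j$.

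Increasing $t_i$ by $h$ moves the corresponding intermediate point further along its geodesic. By (3), its displacement is $h(v_i+O(\theta_d+\eta))$. By (4), each later slide changes this displacement by a relative error $O(\eta)$. The implied constants are absolute. Changing one coordinate at a time gives

$$\Big|X(t)-X(t')-\sum_i(t_i-t_i')v_i\Big|\le C_d(\theta_d+\eta)\,|t-t'| .\tag{7}$$

Hence $|X(t)-X(t')|\ge|t-t'|/(80A)$. The image of $X$ therefore contains $M^{k+1}/C\ge M^{k+1/2}$ points that are $(2\rho_j/M)$-separated in $\operatorname{ref}$.

By Claim I$_j$, each of these points is within $a^{3/2}\rho_j$ of a surviving leaf below $\nu$. By Lemma 2(b), that leaf is within $C\delta_k\rho_j$ of the birth center of a live child of $\nu$. So $\nu$ is thick at the end of epoch $e$. This contradicts the zoom at depth $k$, and proves $(**)$.

*Step 5: Claim II$_j$.* Apply Claim I$_j$ to $s$. It gives a surviving leaf below $\nu$ within $2\rho_j$ of $x_j$. So $\nu$ is kept, and the nearest-leaf rule gives $|x_{j+1}-x_j|\le2\Lambda^2\rho_j$. By (1) and $(**)$, the point $x_{j+1}$ is within $\rho_j/10$ of $s+E$.

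Let $y$ be as in Claim II$_j$. Applying $(**)$ to its pullback to epoch $e(j)$ shows that $y$ is within $2\rho_j/10$ of $s+E$. Let $v$ be the orthogonal projection of $x_{j+1}-y$ onto $E$. Then $|v|\le A\rho_j$. By (6), the slide by $v$ takes $y$ to within

$$3\rho_j/10+2\theta_kA\rho_j\le\rho_{j+1}$$

of $x_{j+1}$. This completes the induction on $j$.

Finally, Claim I$_J$ with $y=s_J$ and $\lambda'=\lambda$ gives the conclusion of the lemma. ∎

*Proof of Proposition 2.* Apply Lemma 3 to the chosen root over the whole stopped run, with $\mu=H(\lambda+da)$. Hypothesis (a) holds by the choice of the root, (b) is vacuous, and the entry costs in (d) are zero.

For (c), contract with ratio $\kappa_0=a$ toward the pullback of the endpoint of the given path. By (5) and Lemma 1, the image lies within $1.1\rho_*+Ca\le2\rho_*$ of $o$.

The lemma gives a chain of cost at most $\mu$, and this chain survives by (2). ∎

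### A.4 Proof of the One-Point Regret Theorem

Work on the event of Proposition 1. Fix $z\in\mathcal K$, and stop a run after step 2 of any round. Write $\ell_e$ for $\ell_I$ when $I$ is all of epoch $e$. The regret against $z$ during this part of the run is at most

$$W\Big(2an-\sum_e\ell_e(z)\Big).\tag{8}$$

Call a path $(s_e)$ *moderate* if $\Psi(s_e,s_{e+1})\le Bn^{-3}r_e^p$ for all $e$, and $|\ell_I(s_e)|\le1/2$ for every interval $I$ in epoch $e$. Empty intervals are allowed.

*Moderate paths cannot gain much.* Given a moderate path, put

$$\varphi_e(x)=\max_I\big(\ell_I(x)-\ell_I(s_e)\big),$$

where $I$ ranges over the intervals in epoch $e$. These functions are nonnegative, convex and $T^2$-Lipschitz.

They are also compatible. A leaf that is live at the start of the last round has all its scores in $[-a,1+a]$. So it has $\ell_I\le1+3a$ for every $I$, and $\varphi_e\le2$. Conversely, an initially live leaf with $\varphi_e\le1/4$ has scores at most $3/4+a$, so it is never killed.

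The path $(s_e)$ has cost at most $Bn^{-3}\le\lambda_*$. Proposition 2 gives a surviving chain with $\varphi_e(w_e)\le Cn^{-3}$. Since $\ell_I(w_e)\ge-2a$, we obtain

$$\ell_I(s_e)\ge-Cn^{-3}\quad\text{for all }e\text{ and }I.\tag{9}$$

Removing one interval from the run leaves at most $n+1$ intervals, each inside an epoch. Hence every moderate path satisfies

$$\sum_e\ell_e(s_e)\ge\max_{e,I}\ell_I(s_e)-Cn^{-2}.\tag{10}$$

*Case 1: the constant path $z$ is not moderate.* Take a chain that was calm after the previous round. If a zoom followed that round, extend the chain to a path by repeating its last point. In the first round of a run, take any point. The latest round changes each $\ell_I$ by at most $a$. So the resulting path $(x_e)$ is moderate, and $|\ell_I(x_e)|\le1/(5n)$ for all $e$ and $I$.

Put $s^\tau_e=\gamma_{x_e,z}(\tau)$. By convexity of $\Psi$, all these paths satisfy the movement condition in the definition of a moderate path. Let $\tau_*\in(0,1)$ be the first parameter at which some $|\ell_I(s_e^\tau)|$ equals $1/2$. The path $s^{\tau_*}$ is moderate, so by (9) that value is $+1/2$.

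The function $\tau\mapsto\sum_e\ell_e(s^\tau_e)$ is convex. It is at most $1/5$ at $0$ and, by (10), at least $2/5$ at $\tau_*$. It is therefore at least $2/5$ at $1$. Thus (8) is negative.

*Case 2: the constant path $z$ is moderate.* By (10), the quantity (8) is at most $W(2an+Cn^{-2})\le W$.

Suppose in addition that the run ends in this round. We claim that some $\ell_I(z)$ exceeds $1/(20n)$. If not, apply Proposition 2 to the constant path, whose cost is zero. It gives a surviving chain of cost at most $Hda$. Its scores are at most

$$\frac1{20n}+Hda+a\le\frac1{10n},$$

and its moves satisfy

$$\operatorname{ref}(w_e,w_{e+1})^p\le\Lambda^pHda\,r_e^p\le n^{-3}r_e^p .$$

This chain is calm, which contradicts the restart. So the claim holds, and (10) gives $\sum_e\ell_e(z)\ge1/(20n)-Cn^{-2}\ge2an$. Thus (8) is nonpositive.

In both cases, a completed run has nonpositive regret against $z$, and an unfinished run has regret at most $W$. The event of Proposition 1 does not depend on $z$. Summing over runs gives $\mathrm{Reg}_T\le W$. ∎

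### A.5 Rate Calculation

We have $n=O((\log T)^d)$ and $G/a=n^{20d2^d+8}$. Hence

$$W=O\!\left(\sqrt T\,(\log T)^{20d^22^d+8d+1/2}\right).$$

This exponent is strictly less than $25d^22^d$, which gives the stated bound for large $T$. The failure event contributes at most $1$ to the expected regret.

## B Related Work and Positioning

**Euclidean bandits.** The one-point gradient method is due to Flaxman et al. (2005). The closest predecessor of our algorithm is that of Hazan & Li (2016). They play on grids inside shrinking convex regions and restart after obtaining negative regret. Bubeck et al. (2021) use a related restart. We borrow this principle, together with the convexity argument for comparators outside the region, which appears in Case 1 of Appendix A.4. Their regions and grids are constructed from the known affine structure. Proposition 2 is what replaces that structure here. Proposition 1 combines standard importance weighting (Auer et al., 2002) with online gradient descent (Zinkevich, 2003).

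**Riemannian bandits.** Wang et al. (2023), Hu et al. (2023) and Anonymous (2027) use intrinsic gradient estimators; Wang & Shi (2026) survey this approach. These methods need the exponential map. Their per-round computations are far simpler than ours.

**Hidden convexity.** Ghai et al. (2022) and Barakat et al. (2026) study losses that are convex after an unknown smooth change of variables. They require a compatibility condition between its Jacobian and a Hessian. Under that condition, Barakat et al. obtain $O(T^{3/4})$ bandit regret. They also show that gradient descent can have linear regret without it. In fixed dimension, Corollary 1 improves the exponent and requires neither compatibility nor differentiability. It also allows curved geometries, which no change of variables makes Euclidean.

**Geometric tools.** The long directions in Lemma 3 are modeled on the strainers of Burago et al. (1992), where the dimension likewise bounds their number. The function $u_e$ is a bottleneck version of the work function from metrical task systems (Borodin et al., 1992). Replacing distance by a convex separating function follows Kendall (1991).

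Table 1: One-point adversarial regret in fixed dimension.

| Work | Geometry | Given to the learner | Further conditions | Regret |
|---|---|---|---|---|
| Hazan & Li (2016) | Euclidean | Affine structure | Bounded losses | $\widetilde O(\sqrt T)$ |
| Wang et al. (2023) | Homogeneous Hadamard | Metric | Lipschitz losses | $O(T^{3/4})$ |
| Barakat et al. (2026) | Flat, reparameterized | Coordinates | Hessian compatibility | $O(T^{3/4})$ |
| Anonymous (2027) | Riemannian | Metric and barrier | Smooth losses, interior iterates | $\widetilde O(T^{2/3})$ |
| Theorem 1 | Assumption 1, including all Hadamard manifolds | Distance up to a constant factor | Lipschitz losses | $\widetilde O(\sqrt T)$ |
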